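# The Critical Dimension for FDR Control in Partially Linear Models with Gaussian Covariates of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoff inference for partially linear models (PLM) presumes a known covariate distribution. We determine how many covariates can be handled with $n$ observations when that distribution is only known to be Gaussian. The model is additive and a bound on the fourth moment of the response is available. No sparsity is assumed, and the false discovery rate (FDR) must be controlled for every covariance.

The answer depends on the shape of the effect. A linear effect can be discovered among about $n$ covariates, and a polynomial effect of degree $k\ge2$ among about $n^k/k!$ nonlinear covariates. These thresholds, including the constant, are sharp in the worst case over designs where the target covariate is not nearly collinear with the others. Every fixed non-polynomial effect can be discovered in any polynomial dimension. For a sinusoid, the critical number $p$ of nonlinear covariates satisfies $\log p\sim(\log n)^2/\log\log n$. One procedure attains all these thresholds, with finite-sample FDR control on both parts of the model.

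## Introduction

A partially linear model lets some covariates act through coefficients and the others through unknown functions (Engle et al. 1986). Its additive form is

$$y=\mu+\sum_{j\in\mathcal J_L}\beta_jx_j+\sum_{j\in\mathcal J_N}f_j(x_j)+\varepsilon,\qquad \mathbf E[\varepsilon\mid\mathbf x]=0,\tag{1}$$

where the linear part $\mathcal J_L$ has $q$ covariates and the nonlinear part $\mathcal J_N$ has $p$.

Knockoffs are the standard tool for selecting variables with FDR control (Barber and Candès 2015; Candès et al. 2018). Dai, Lyu, and Li (2023) applied them to additive models. Wang et al. (2026) introduced integral-based knockoffs (IKO), which control the FDR on each part of (1) for any $n$, $q$ and $p$. Their guarantee takes exact knockoffs as given, and the usual Gaussian construction needs the true covariance.

Existing ways around this requirement restrict the dimension or the covariance. Conditional knockoffs handle an unrestricted Gaussian law when $n>2(q+p)$, and use a known graph in higher dimension (Huang and Janson 2020). Plug-in guarantees rely on an accurate estimate of the law (Barber, Candès, and Samworth 2020; Fan et al. 2020). Hardness results for linear models suggest that little is possible far beyond $n$ covariates (Verzelen and Gassiat 2018; Lundborg, Shah, and Peters 2022).

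We show that this barrier is specific to linear effects. The **key difficulty** is to remove $p\gg n$ unknown functions exactly, although an empirical Gram matrix has rank at most $n$. We integrate the Gram matrix over all rotations of the sample. For degree-$k$ features, the integrated matrix can have rank about $n^k/k!$, and it removes the other components exactly in expectation. The contributions are as follows.

i) *Finite-sample FDR control with unknown covariance.* For Gaussian covariates and a given fourth-moment bound, our rotation-integral (RI) procedure controls the FDR on both parts in every dimension (Theorem 1).

ii) *The critical dimension.* Below $n^k/k!$ covariates, RI finds effects with a large enough degree-$k$ coefficient, provided their covariates are not nearly collinear with the others (Theorem 2). Above this dimension, no valid procedure reliably finds a polynomial of degree $k$ on all such designs (Theorem 3).

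| Properties | Fixed-X | Model-X, IKO | Conditional (unrestricted Gaussian) | RI |
|---|---|---|---|---|
| Finite-sample FDR | ✓ | ✓ | ✓ | ✓ |
| Unknown, unrestricted covariance | ✓ | × | ✓ | ✓ |
| Arbitrary nonlinear components | × | ✓ | ✓ | ✓ |
| Nonlinear power when $p\gg n$ | × | ✓ | × | ✓ |
| Non-Gaussian covariates | ✓ | ✓ | × | × |
| No assumption on the response | × | ✓ | ✓ | × |

Table 1: Scope of the available guarantees.

Several ingredients come from earlier work. Rotation invariance underlies rotation tests (Langsrud 2005) and conditional knockoffs. Diaconis and Shahshahani (1984) studied which polynomials are sums of ridge functions. Ghorbani et al. (2021) found a related degree-by-degree transition in approximation by random features. To our knowledge, these ideas have not been used to obtain inference beyond $n$ covariates or its dimension thresholds.

## Preliminaries

We observe $n\ge4$ independent copies of $(\mathbf x,y)$, with design matrix $\mathbf X$. Put $f_j(x)=\beta_jx$ for $j\in\mathcal J_L$. Variable $j$ is *null* if $f_j$ is almost surely constant. For a selected set $\hat{\mathcal S}$, let

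$$\mathrm{FDP}(\hat{\mathcal S})=\frac{|\{j\in\hat{\mathcal S}:j\text{ null}\}|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{FDR}(\hat{\mathcal S})=\mathbf E\,\mathrm{FDP}(\hat{\mathcal S}).$$

The target level $\tau\in(0,1)$ is fixed. Let $\xi_j$ be $x_j$ standardized to mean zero and variance one, and let $h_k$ be the orthonormal Hermite polynomials. The degree-$k$ coefficient of variable $j$ is

$$\theta_{jk}=\mathbf E[f_j(x_j)h_k(\xi_j)].$$

The variables that can carry such a coefficient form the set $A_k$, where $A_1=\mathcal J_L\cup\mathcal J_N$ and $A_k=\mathcal J_N$ for $k\ge2$.

### Spherical harmonic features

Set $m=n-1$. Let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp\subset\mathbb R^n$, with its uniform probability measure. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension

$$N_k=\frac{(2k+m-2)(m+k-3)!}{k!\,(m-2)!},$$

which is $(1+O(k^2/n))\,n^k/k!$ when $k^2\le n$.

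Let $P_k$ be the associated Gegenbauer polynomial, normalized by $P_k(1)=1$. For $u\in\mathbb S$, put $Z_u(\omega)=\sqrt{N_k}P_k(u\cdot\omega)$. We use two standard facts (Atkinson and Han 2012).

- **(H1)** $Z_u\in\mathcal H_k$, and $\langle\phi,Z_u\rangle=\phi(u)/\sqrt{N_k}$ for $\phi\in\mathcal H_k$. In particular, $\langle Z_u,Z_v\rangle=P_k(u\cdot v)\in[-1,1]$.
- **(H2)** $\mathcal H_k$ is orthogonal to all polynomials of degree below $k$. Any square-integrable function of $u\cdot\omega$ projects onto $\mathcal H_k$ as a multiple of $Z_u$.

### Rotated copies of the design

Let $Q$ be a uniformly random rotation of $\mathbb R^n$ that fixes $\mathbf 1$, independent of the data. Put $\mathbf X^\circ=Q\mathbf X$. For Gaussian rows, every such rotation preserves the law of $\mathbf X$, whatever the mean and covariance. Hence $Q$ is independent of $\mathbf X^\circ$. We write $\mathbf E^\circ$ for expectation given $\mathbf X^\circ$. This copy is used only in the analysis.

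## Rotation-Integral Inference for PLM

### Rotation-integral statistics

Let $u_j\in\mathbb S$ be column $j$ of $\mathbf X$, centered and scaled to unit length. Represent observation $i$ by $b_i=\sqrt{n/m}\,(e_i-\mathbf 1/n)\in\mathbb S$.

For $j\in A_k$, take the residual of $Z_{u_j}$ after projection in $L^2(\mathbb S)$ onto $\mathrm{span}\{Z_{u_l}:l\in A_k\setminus\{j\}\}$. Let $\ell_{jk}$ be its norm and $\psi_{jk}$ the normalized residual, with $\psi_{jk}=0$ if $\ell_{jk}=0$.

These quantities have closed forms. For indices in $A_k$, define $\Phi_{il}=Z_{u_l}(b_i)$ and $\Gamma_{jl}=P_k(u_j\cdot u_l)$. With $a=\Gamma_{-j,-j}^{+}\Gamma_{-j,j}$,

$$\ell_{jk}^2=1-\Gamma_{j,-j}a,\qquad(\psi_{jk}(b_i))_{i\le n}=(\Phi_j-\Phi_{-j}a)/\ell_{jk}.\tag{2}$$

The matrix $\Gamma$ is the average of $\Phi^\top\Phi/n$ over all rotated copies of the design.

Let $\hat B>0$ be an upper bound for $\|y\|_4=(\mathbf Ey^4)^{1/4}$, in the sense of Assumption 2 below. Put $U_i=\psi_{jk}(b_i)y_i$ and $\hat v_k=2\cdot3^k\hat B^2/\sqrt\tau$. The statistics are

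$$\Delta_{jk}=\frac1{\sqrt2}\exp\left\{\frac{(\sum_iU_i)^2}{4(\sum_iU_i^2+3n\hat v_k)}\right\},\qquad\Delta_j=\sum_{1\le k\le\lceil\log n\rceil:\ j\in A_k}2^{-k}\Delta_{jk}.\tag{3}$$

### Data-dependent thresholds

On each part $\mathcal J$, we apply the e-BH rule of Wang and Ramdas (2022) at level $\tau/4$:

$$\hat r=\max\left\{r\ge1:\left|\left\{j\in\mathcal J:\Delta_j\ge\frac{4|\mathcal J|}{\tau r}\right\}\right|\ge r\right\},\qquad\mathcal T=\frac{4|\mathcal J|}{\tau\hat r}.\tag{4}$$

If no such $r$ exists, set $\mathcal T=\infty$.

**Algorithm 1: Rotation-Integral Procedure**

*Input:* the data, the level $\tau$ and the bound $\hat B$.

1. Center and normalize the columns of $\mathbf X$.
2. Compute the residual features (2) for each degree.
3. Compute the statistics (3).
4. In each part, select the variables with $\Delta_j\ge\mathcal T$, using (4).

*Output:* $\hat{\mathcal L}\subset\mathcal J_L$ and $\hat{\mathcal N}\subset\mathcal J_N$.

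The number of arithmetic operations is polynomial in $n$, $q$ and $p$.

## Theoretical Analysis

All proofs are in the supplementary material below.

### FDR analysis

**Assumption 1 (Gaussian design).** Model (1) holds, and $\mathbf x$ is Gaussian with unknown mean and unknown nonsingular covariance $\Sigma$. Each $f_j(x_j)$ is square integrable, and $0<\|y\|_4<\infty$.

**Assumption 2 (Moment bound).** The input $\hat B$, which may depend on the data, satisfies $\mathbf P(\hat B<\|y\|_4)\le\tau/4$.

**Remark 1.** For a response in $[0,1]$, take $\hat B=1$. Alternatively, suppose $\mathbf Ey^4\le\kappa(\mathbf Ey^2)^2$ for a known $\kappa$, and $n\ge8\kappa\log(4/\tau)$. Then $\hat B=\kappa^{1/4}(2\sum_iy_i^2/n)^{1/2}$ works, by the lower-tail inequality of Maurer (2003).

**Lemma 1 (Exact removal of the other components).** *Suppose Assumption 1 holds and $j\in A_k$. Let $\bar x_j$ and $s_j^2$ be the sample mean and variance of column $j$, with divisor $n$. Then $\mathbf E^\circ U_i=\ell_{jk}\tilde\theta_{jk}$, where, for any $u\in\mathbb S$,*

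$$\tilde\theta_{jk}=\int_{\mathbb S}f_j(\bar x_j+\sqrt m\,s_j\,u\cdot\omega)\,Z_u(\omega)\,d\omega.$$

*In particular, $\mathbf E^\circ U_i=0$ when $j$ is null.*

**Theorem 1 (FDR control of RI).** *Under Assumptions 1 and 2, for every $n\ge4$, $q$ and $p$,*

$$\mathbf E\max\{\mathrm{FDP}(\hat{\mathcal L}),\mathrm{FDP}(\hat{\mathcal N})\}\le\tau.$$

*Hence $\hat{\mathcal L}$, $\hat{\mathcal N}$ and their union each have FDR at most $\tau$.*

### Power analysis

Consider a sequence of models with $\|y\|_4\le B$ and $\hat B=O_P(B)$, where $B$ may depend on $n$. Let $\mathcal S$ be a set of $s\ge1$ variables in one part $\mathcal J$, and let $\hat{\mathcal S}$ be the selection in that part. Fix $\gamma\in(0,1)$ and $c\in(0,1]$.

Assign to each $j\in\mathcal S$ a degree $k=k_j$ with $j\in A_k$, such that $\max_jk_j=o(\log n)$. The procedure does not know these degrees. The next assumptions are imposed for every $j\in\mathcal S$.

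**Assumption 3 (Dimension).** $|A_k|\le(1-\gamma)\,n^k/k!$.

**Assumption 4 (No collinearity for the signals).** $\mathrm{Var}(\xi_j\mid x_l,\ l\in A_k\setminus\{j\})\ge c$.

**Assumption 5 (Minimum signal).** For a sequence $\vartheta_n\to\infty$,

$$\theta_{jk}^2\ge\vartheta_n\,C_0^k\,B^2\,\frac{\log(e|\mathcal J|/s)}{n}.$$

**Theorem 2 (Power).** *There is a constant $C_0$, depending only on $c$, such that Assumptions 1 and 3–5 imply $\mathbf E|\hat{\mathcal S}\cap\mathcal S|/s\to1$.*

**Remark 2.** No smoothness or incoherence condition is needed. For $k\ge2$, the number $q$ of linear covariates plays no role.

### Critical dimension

Let $\mathcal M(B)$ be the class of models satisfying Assumption 1 with $\|y\|_4\le B$. Call a possibly randomized procedure *valid* if its FDR on each part is at most $\tau$ throughout $\mathcal M(B)$. By Theorem 1, RI with $\hat B=B$ is valid.

Fix a part $\mathcal J\subset A_k$ and a set $\mathcal S\subset\mathcal J$ of size $s$. Let $F=\sum_{j\in\mathcal S}f_j(x_j)$, and let $G$ be any polynomial in $\mathbf x_{\mathcal S}$ of degree at most $k$. Write $\mathbf P_\Sigma$ for the model $y=F+\varepsilon$, with $\mathbf x\sim N(0,\Sigma)$ and independent $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$. We consider only nonsingular $\Sigma$ under which $\mathbf x_{\mathcal S}$ is $N(0,I)$ and independent of all other covariates. Put

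$$\delta=\sqrt n\,\|F-G\|_2/(2\sigma).$$

If the components are polynomials of degree at most $k$, we may take $\delta=0$.

**Theorem 3 (Impossibility).** *Suppose $\|F+\varepsilon\|_4\le B$ and $\|G+\varepsilon\|_4<B$. The selection $\hat{\mathcal S}\subset\mathcal J$ of any valid procedure satisfies the following.*

*i) If $|A_k|\ge s+\binom{n+s+k-1}{k}$, then $\inf_\Sigma\mathbf P_\Sigma(\hat{\mathcal S}\ne\emptyset)\le2\tau+\delta$.*

*ii) Fix $k$, $\gamma>0$ and $c<1$, and let $s\le n$. If $|A_k|\ge n^{k+\gamma}$, then $\mathbf P_\Sigma(\hat{\mathcal S}\ne\emptyset)\le2\tau+\delta+o(1)$ for some $\Sigma$ whose correlation matrix has all eigenvalues at least $c$.*

*iii) Fix $k$ and let $s\le n$. If $|A_k|/n^{4k}\to\infty$, the bound in ii) holds at $\Sigma=I$.*

Now fix $\tau<1/2$, $c\in(0,1]$, a nonconstant function $f$, and $B>\|f(\xi)\|_4$ with $\xi\sim N(0,1)$. Place $f$ on a variable $j\in\mathcal J_N$, or in either part if $f$ is linear. Consider the models in $\mathcal M(B)$ with

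$$f_j=f,\qquad x_j\sim N(0,1),\qquad\mathrm{Var}(x_j\mid\mathbf x_{-j})\ge c.$$

Call $f$ *discoverable* if some sequence of valid procedures selects $j$ with probability tending to one, uniformly over these models.

**Corollary 1 (Critical dimension).** *For every fixed $\gamma\in(0,1)$, the following hold. RI achieves each positive statement.*

*i) A linear $f$ is discoverable if $q+p\le(1-\gamma)n$, and is not if $q+p\ge n+2$.*

*ii) A polynomial of degree $k\ge2$ is discoverable if $p\le(1-\gamma)n^k/k!$, and is not if $p>\binom{n+k}k\sim n^k/k!$.*

*iii) A non-polynomial $f$ is discoverable whenever $p=n^{O(1)}$.*

*iv) The sinusoid $f(x)=\cos(tx+t_0)$, $t\ne0$, is discoverable if $\log p\le(1-\gamma)(\log n)^2/\log\log n$. It is not if $\log p\ge(1+\gamma)(\log n)^2/\log\log n$.*

**Remark 3.** The gain comes from additivity. Suppose FDR control for conditional independence is required for every Gaussian design and every response law, as in a model-free knockoff guarantee. Then no continuous $f$ is discoverable once $q+p\ge n+2$.

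**Remark 4.** The proof of Theorem 3 compares the true model with nearly collinear models that have large components. It therefore concerns procedures valid for all covariances, and does not cover those that assume spectral bounds in advance. At $\Sigma=I$, our results locate the threshold only between the orders $n^k$ and $n^{4k}$.

## Conclusion

With Gaussian covariates of unrestricted covariance, the two parts of a PLM have different limits. The linear part supports about $n$ covariates, while a polynomial effect of degree $k$ supports about $n^k/k!$. The results are theoretical: the constants in (3) are conservative, and we report no experiments. It remains open whether the moment bound can be removed, and where the threshold lies at the identity covariance.

## Supplementary Material

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $u_l^\circ=Qu_l$ and $\omega_i=Qb_i$. The quantities $u_l^\circ$, $\bar x_l$, $s_l$ and $\ell_{jk}$ are functions of $\mathbf X^\circ$. Given $\mathbf X^\circ$, each $\omega_i$ is uniform on $\mathbb S$. Moreover,

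$$x_{il}=\bar x_l+\sqrt m\,s_l\,u_l^\circ\cdot\omega_i,\qquad\psi_{jk}(b_i)=\psi^\circ(\omega_i),\tag{5}$$

where $\psi^\circ$ is the function $\psi_{jk}$ computed from $\mathbf X^\circ$.

Since $\mathbf E[\varepsilon\mid\mathbf x]=0$ and $\psi^\circ$ is orthogonal to constants,

$$\mathbf E^\circ U_i=\sum_l\int\psi^\circ(\omega)\,f_l(\bar x_l+\sqrt m\,s_l\,u_l^\circ\cdot\omega)\,d\omega.$$

Each function of $u_l^\circ\cdot\omega$ here is almost surely square integrable. If $l\notin A_k$, it is affine and $k\ge2$, so its term vanishes. If $l\in A_k$, its projection onto $\mathcal H_k$ is $\tilde\theta_{lk}Z_{u_l^\circ}$ by (H2). By construction, $\langle\psi^\circ,Z_{u_l^\circ}\rangle$ is $\ell_{jk}$ for $l=j$ and zero otherwise. ∎

We also need the bound

$$\mathbf E^\circ U_i^2\le3^k(\mathbf E^\circ y_1^4)^{1/2}.\tag{6}$$

To see it, extend $\psi^\circ$ to a homogeneous polynomial, and let $g$ be standard Gaussian on $\mathbf 1^\perp$. Gaussian hypercontractivity gives $\mathbf E_g\psi^\circ(g)^4\le9^k(\mathbf E_g\psi^\circ(g)^2)^2$. Pass to polar coordinates and use $\mathbf E|g|^{4k}\ge(\mathbf E|g|^{2k})^2$ to get $\int(\psi^\circ)^4\le9^k$. Cauchy–Schwarz then gives (6).

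**Lemma 2 (Self-normalization).** *Let $V_i=U_i-\mathbf E^\circ U_i$, and let $v>0$ be a function of $\mathbf X^\circ$. On the event $\{\mathbf E^\circ V_1^2\le v\}$,*

$$\mathbf E^\circ\exp\left\{\frac{(\sum_iV_i)^2}{4(\sum_iV_i^2+3nv)}\right\}\le\sqrt2.$$

*Proof.* We use the following inequality of Barthe et al. (2011, Theorem 6 and Proposition 9). If unit vectors $b_i$ and constants $c_i>0$ satisfy $\sum_ic_ib_ib_i^\top\preceq I$, then for a uniform rotation $Q$ and nonnegative functions $g_i$,

$$\mathbf E\prod_ig_i(Qb_i)^{c_i/2}\le\prod_i\Big(\int g_i\Big)^{c_i/2}.\tag{7}$$

Here $\sum_ib_ib_i^\top=(n/m)I$ on $\mathbf 1^\perp$, so we may take $c_i=2/3$.

For every real $x$, $e^{x-x^2/6}\le1+x+x^2/3$ (Delyon 2009). Indeed, $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence, for real $t$, the variable

$$M_i=\exp(3tV_i-\tfrac32t^2V_i^2-3t^2v)$$

satisfies $\mathbf E^\circ M_i\le1$.

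Given $(\mathbf X^\circ,Q)$, the $M_i$ are independent. By (5), the conditional mean of $M_i$ depends on $Q$ only through $\omega_i$. Jensen's inequality and (7) therefore give $\mathbf E^\circ\prod_iM_i^{1/3}\le1$. With $T=\sum_iV_i$ and $\Omega=\sum_iV_i^2+2nv$, this reads

$$\mathbf E^\circ e^{tT-t^2\Omega/2}\le1.$$

Following de la Peña, Klass, and Lai (2004), integrate over $t\sim N(0,1/(nv))$:

$$\mathbf E^\circ\left[\Big(1+\frac\Omega{nv}\Big)^{-1/2}\exp\frac{T^2}{2(nv+\Omega)}\right]\le1.$$

By Cauchy–Schwarz and Jensen, the expectation in the lemma is at most $(1+\mathbf E^\circ\Omega/(nv))^{1/4}\le4^{1/4}$. ∎

**Proof of Theorem 1.** Define

$$\mathcal E_1=\{\mathbf E^\circ y_1^4\le4\|y\|_4^4/\tau\},\qquad\mathcal E_2=\{\hat B\ge\|y\|_4\}.$$

Each event fails with probability at most $\tau/4$. Let $\Delta_j^*$ be the statistic (3) computed with $\|y\|_4$ in place of $\hat B$. On $\mathcal E_2$, we have $\Delta_j\le\Delta_j^*$. On $\mathcal E_1$, Lemmas 1 and 2 and (6) give $\mathbf E^\circ\Delta_j^*\le1$ for every null $j$.

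When rule (4) selects anything, it selects at least $\hat r$ variables, each with $\Delta_j\ge4|\mathcal J|/(\tau\hat r)$. So on $\mathcal E_1\cap\mathcal E_2$, the FDP in part $\mathcal J$ is at most

$$\frac\tau{4|\mathcal J|}\sum_{j\in\mathcal J\text{ null}}\Delta_j^*\,1_{\mathcal E_1}.$$

This has expectation at most $\tau/4$. Adding the two parts and the two failure probabilities gives $\tau$. Finally, the FDP of the union is at most the larger of the two FDPs. ∎

### B. Proof of Theorem 2

Throughout this section $k\le\log n$, and all $O_P$ terms are uniform in $j$ and $k$. Let $c_j\ge c$ be the conditional variance in Assumption 4.

**Lemma 3 (Size of the residual).** *Under Assumptions 1, 3 and 4,*

$$\ell_{jk}^2\ge c^k(1-|A_k|/N_k)-O_P(k/\sqrt n).$$

*Proof.* Let $\mathbf E'$ denote expectation given the other columns in $A_k$. The centered column of values of $\xi_j$ is $w=w_0+\sqrt{c_j}\,g$. Here $w_0$ is determined by those columns, and $g$ is an independent standard Gaussian on $\mathbf 1^\perp$. Unconditionally, $w$ is standard Gaussian on $\mathbf 1^\perp$. Write $\ell=\ell_{jk}$ and $\rho=|w|/\sqrt m$.

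*Mean.* Take an orthonormal basis $\phi_1,\dots,\phi_M$ of the orthogonal complement, in $\mathcal H_k$, of the other features. Then $M\ge N_k-|A_k|$. Extend each $\phi_a$ homogeneously. By (H1),

$$|w|^{2k}\ell^2=N_k^{-1}\sum_a\phi_a(w)^2.$$

As a polynomial in $g$, $\phi_a(w)$ equals $c_j^{k/2}\phi_a(g)$ plus terms of lower degree. By (H2), these two pieces are orthogonal. Thus $\mathbf E'\phi_a(w)^2\ge c^k\mathbf E|g|^{2k}\ge c^km^k$, and

$$\mathbf E'[\rho^{2k}\ell^2]\ge c^k(1-|A_k|/N_k).\tag{8}$$

Since $\mathbf E\rho^{2k}\ge1$ and $\mathbf E\rho^{4k}=\prod_{i<2k}(1+2i/m)$, we have $\mathbf E|\rho^{2k}-1|=O(k/\sqrt n)$. As $0\le\ell\le1$, removing $\rho^{2k}$ from (8) costs $O_P(k/\sqrt n)$.

*Concentration.* Markov's polynomial inequality gives $|P_k'|\le k^2$ on $[-1,1]$. Hence

$$\|Z_u-Z_v\|^2=2-2P_k(u\cdot v)\le k^2|u-v|^2.$$

So $\ell$ is $k$-Lipschitz in $w/|w|$, and $|w|\ell$ is $(1+2k)$-Lipschitz in $w$. The Gaussian Poincaré inequality gives $\|\rho\ell-\mathbf E'[\rho\ell]\|_2\le(1+2k)/\sqrt m$. Together with $\|\rho-1\|_2\le\sqrt{2/m}$, this yields

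$$\|\ell^2-\mathbf E'\ell^2\|_2\le2\|\ell-\mathbf E'\ell\|_2=O(k/\sqrt n).\qquad∎$$

**Lemma 4 (Spherical and Hermite coefficients).** *Under Assumptions 1 and 4, with $\|y\|_4\le B$, there is an absolute constant $C_1$ such that*

$$\tilde\theta_{jk}-\theta_{jk}=O_P\big(C_1^kB/\sqrt{cn}\big).$$

*Proof.* We may take $x_j=\xi_j$. Subtracting a polynomial of degree below $k$ changes neither coefficient. So we may replace $f_j$ by $f=\sum_{r\ge k}\theta_{jr}h_r$.

For $r\ge k$, the $r$th Wiener chaos component of $\mathbf E[y\mid\mathbf x]$ is $\sum_{l\in A_r}\theta_{lr}h_r(\xi_l)$. Its expected conditional variance, given the other covariates in $A_k$, is $\theta_{jr}^2(1-(1-c_j)^r)\ge c\,\theta_{jr}^2$. Summing over the orthogonal chaoses gives

$$\|f(\xi_j)\|_2^2\le B^2/c.\tag{9}$$

The variable $t=\sqrt m\,u\cdot\omega$ has density $\varphi_m(t)\propto(1-t^2/m)_+^{(m-3)/2}$. Also $Z_u(\omega)=\tilde h_k(t)$, the $k$th orthonormal polynomial of $\varphi_m$.

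The monic orthogonal polynomials satisfy $\pi_{r+1}=t\pi_r-a_r\pi_{r-1}$, with

$$a_r=\frac{mr(r+m-3)}{(2r+m-2)(2r+m-4)}=r(1+O(r/m)).$$

For Hermite polynomials, $a_r=r$. The coefficient of $t^{k-2i}$ in $\pi_k$ is $(-1)^i$ times a sum of products of $i$ of the $a_r$, and $\|\pi_k\|^2=\prod_{r\le k}a_r$. Hence each coefficient of $\tilde h_k$ is $1+O(k^2/m)$ times that of $h_k$.

The absolute values of the terms of $h_k(t)$ sum to $\mathbf E(|t|+\xi)^k/\sqrt{k!}$, where $\xi\sim N(0,1)$. Since $|x|^k/\sqrt{k!}\le20^{k/2}e^{x^2/40}$, this sum is at most $C^ke^{t^2/20}$. Using also $h_k'=\sqrt k\,h_{k-1}$, we get

$$|h_k(t)|+|h_k'(t)|+m|\tilde h_k(t)-h_k(t)|\le C^ke^{t^2/20}.$$

Let $\varphi$ be the standard normal density. For large $m$, $|\varphi_m(t)-\varphi(t)|\le Cm^{-1}e^{-0.45t^2}$. For $|t|\le m^{1/4}$, this follows from $\varphi_m/\varphi=1+O((1+t^4)/m)$. For larger $|t|$, it follows because both densities are at most $Ce^{-0.49t^2}$.

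Put $\chi=h_k\varphi$ and $\tilde\chi=\tilde h_k\varphi_m$. The preceding bounds give

$$|\chi|+|\chi'|+m|\tilde\chi-\chi|\le C^ke^{-0.4t^2}.$$

Let $\eta=|\bar x_j|+|s_j-1|+1/m=O_P(n^{-1/2})$. When $\eta\le1/10$, the mean value theorem yields

$$\left|s_j^{-1}\tilde\chi\big((x-\bar x_j)/s_j\big)-\chi(x)\right|\le C^k\eta\,e^{-0.3x^2}.$$

The integral of $f$ against the difference on the left is $\tilde\theta_{jk}-\theta_{jk}$. Since $\int e^{-0.6x^2}/\varphi(x)\,dx<\infty$, Cauchy–Schwarz and (9) finish the proof. ∎

**Proof of Theorem 2.** Take $C_0=\max(C_1^2,6/c)$ and put $L=\log(e|\mathcal J|/s)$. Fix $j\in\mathcal S$ and $k=k_j$.

Since $c^k=n^{-o(1)}$, Lemmas 3 and 4 show that, with probability tending to one, $\ell_{jk}^2\ge\gamma c^k/2$ and $|\tilde\theta_{jk}|\ge|\theta_{jk}|/2$. By Lemma 1 and Assumption 5, on this event,

$$(n\mathbf E^\circ U_1)^2\ge\tfrac\gamma8\,\vartheta_n6^knB^2L.$$

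By (6) and Markov's inequality, $\sum_iU_i^2$ and $\sum_iV_i^2$ are $O_P(3^knB^2)$. So is $n\hat v_k$. Lemma 2 with $v=3^k(\mathbf E^\circ y_1^4)^{1/2}+B^2$ gives $(\sum_iV_i)^2=O_P(3^knB^2)$.

It follows that $\log\Delta_{jk}/(2^kL)\to\infty$ in probability. Since $\Delta_j\ge2^{-k}\Delta_{jk}$,

$$\min_{j\in\mathcal S}\mathbf P\{\Delta_j\ge8|\mathcal J|/(\tau s)\}\to1.$$

Let $R$ count the variables of $\mathcal S$ that reach this level. Then $\mathbf ER/s\to1$. Whenever $R\ge s/2$, rule (4) has $\hat r\ge s/2$ and selects all $R$ of them. ∎

### C. Proof of Theorem 3

For weights $\lambda\in[0,\infty)^d$, put $\Lambda=\mathrm{diag}(\lambda)$. For $\mathcal D\subset A_k\setminus\mathcal S$, let $\mathbf Q_{\lambda,\mathcal D}$ be the following law of the data.

- $\mathbf X_{\mathcal D}=W\Lambda^{1/2}V$, where $W\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{d\times|\mathcal D|}$ have independent standard normal entries.
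- All other entries of $\mathbf X$ are independent standard normal.
- $y=F+\varepsilon$.

Given $W$, the columns in $\mathcal D$ are independent $N(0,K(\lambda))$, where $K(\lambda)=W\Lambda W^\top$. Call $(\lambda,\mathcal D)$ *absorbing* if all weights are positive, $d\ge n$, and $|\mathcal D|\ge\binom{d+s+k-1}k$.

**Lemma 5 (Absorbing a polynomial).** *Let $\mathbf Q$ be a mixture of laws $\mathbf Q_{\lambda,\mathcal D}$ over absorbing pairs, and let $\mathbf P$ be a mixture of models $\mathbf P_\Sigma$. Every valid procedure satisfies*

$$\mathbf P(\hat{\mathcal S}\ne\emptyset)\le2\tau+\delta+\mathrm{TV}(\mathbf P,\mathbf Q).$$

*Proof.* Put $T=|\hat{\mathcal S}\cap\mathcal S|/(|\hat{\mathcal S}|\vee1)$. Under $\mathbf P$, all variables outside $\mathcal S$ are null, so $\mathbf P(\hat{\mathcal S}\ne\emptyset)\le\tau+\mathbf E_{\mathbf P}T$. It suffices to prove $\mathbf E_{\mathbf Q}T\le\tau+\delta$ for a single absorbing pair.

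Draw a further standard normal matrix $V'\in\mathbb R^{s\times|\mathcal D|}$. For $\eta>0$, define linear forms on $\mathbb R^{d+s}$ by

$$L_l(w,\mathbf x_{\mathcal S})=w^\top\Lambda^{1/2}V_l+\eta\,\mathbf x_{\mathcal S}^\top V_l',\qquad l\in\mathcal D.$$

Their coefficient vectors are independent and have densities.

The $r$th powers of all linear forms span the homogeneous polynomials of degree $r$. Hence any given proper subspace contains $L_l^r$ with probability zero. Adding the forms one at a time, the $L_l^r$ almost surely span that space for every $r\le k$. We can therefore choose, measurably, univariate polynomials $g_l$ of degree at most $k$ with

$$G=\sum_{l\in\mathcal D}g_l(L_l).$$

Given $(V,V')$, consider the model

$$x_l=L_l(w,\mathbf x_{\mathcal S})+\eta'\zeta_l\quad(l\in\mathcal D),\qquad y=\sum_{l\in\mathcal D}g_l(x_l)+\varepsilon.$$

Here $w$, $\zeta$ and the covariates outside $\mathcal D$ are independent standard normal. For $\eta'>0$, this is a model (1) with nonsingular covariance in which every variable of $\mathcal S$ is null.

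Fix $\eta$ and let $\eta'\to0$. For almost every $(V,V')$, the regression function tends to $G$ in $L^4$. So with probability tending to one over $(V,V')$, the model lies in $\mathcal M(B)$, and then $\mathbf ET\le\tau$. By Pinsker's inequality and dominated convergence, replacing the response by $G+\varepsilon$ changes the mixture law by $o(1)$ in total variation.

After that replacement, $\mathbf X_{\mathcal D}$ is $W\Lambda^{1/2}V$ plus a perturbation that vanishes as $\eta,\eta'\to0$. The first term is independent of the perturbation, the other columns and the responses jointly. It has a Lebesgue density because $d\ge n$. Translation is continuous in $L^1$, so deleting the perturbation also costs $o(1)$.

Letting $\eta'\to0$ and then $\eta\to0$ gives $\mathbf ET\le\tau$ under $\mathbf Q$ with $G$ in place of $F$. By Pinsker's inequality, restoring $F$ costs at most $\delta$. ∎

**Proof of part i).** Take $d=n$, unit weights and $\mathcal D=A_k\setminus\mathcal S$. Let $\mathbf P$ use the covariance $V^\top V+\eta^2I$ on $\mathcal D$ and the identity elsewhere. Continuity of translation gives $\mathrm{TV}(\mathbf P,\mathbf Q)\to0$ as $\eta\to0$. Apply Lemma 5. ∎

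The other two parts use a Gaussian identity. Let $p_K$ be the density of $N(0,K)$ relative to $N(0,I)$. If $K^{-1}+K'^{-1}\succ I$, direct integration gives

$$\mathbf E_{N(0,I)}[p_Kp_{K'}]=\det\big(I-(K-I)(K'-I)\big)^{-1/2}.\tag{10}$$

The next lemma matches spectral moments, a device used for unknown covariances by Verzelen and Gassiat (2018).

**Lemma 6 (Matching Wishart weights).** *Fix integers $b,R\ge1$. There is $C=C(b,R)$ with the following property. If $\alpha,\alpha'\in[0,1]^b$ have equal power sums of orders $1,\dots,R$, and $H\ge Cn$, then*

$$\mathrm{TV}\big(K(\alpha,\mathbf 1_H),K(\alpha',\mathbf 1_H)\big)\le C(n/H)^{(R+1)/2}.$$

*Proof.* Total variation is lower semicontinuous under weak limits, so we may assume that all weights are positive.

Let $O$ be Haar on the orthogonal group of dimension $H+b$. Given $O$, let $Y$ have $n$ independent centered Gaussian rows with covariance $O\,\mathrm{diag}(\alpha,\mathbf 1_H)O^\top$. Then $YY^\top$ has the law of $K(\alpha,\mathbf 1_H)$. Let $p_\alpha$ be the density of $Y$ relative to a standard Gaussian matrix.

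Write $D=\mathrm{diag}(1-\alpha)$ and $D'=\mathrm{diag}(1-\alpha')$, and let $O_b$ be the leading $b\times b$ block of $O$. By (10),

$$\langle p_\alpha,p_{\alpha'}\rangle=\mathbf E\det(I-DO_bD'O_b^\top)^{-n/2}=\sum_{r\ge0}\mathbf Ec_r,$$

where $c_r$ is the coefficient of $z^r$ in $\det(I-zDO_bD'O_b^\top)^{-n/2}$.

By Haar invariance, $\mathbf Ec_r$ is a symmetric polynomial of degree at most $r$ in $\alpha$, and likewise in $\alpha'$. It thus depends only on their first $r$ power sums. All terms with $r\le R$ therefore cancel in $\|p_\alpha-p_{\alpha'}\|_2^2$.

Put $\varrho=\|O_b\|_{\rm op}^2$. The eigenvalues of $DO_bD'O_b^\top$ lie in $[0,\varrho]$. So $c_r$ lies between zero and the coefficient of $z^r$ in $(1-z\varrho)^{-nb/2}$. Taylor's theorem gives

$$\|p_\alpha-p_{\alpha'}\|_2^2\le Cn^{R+1}\,\mathbf E\big[\varrho^{R+1}(1-\varrho)^{-nb/2-R-1}\big].$$

We bound the two factors separately. Since $\varrho\le\|O_b\|_F^2$, we have $\mathbf E\varrho^{2R+2}\le CH^{-2R-2}$.

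Next, $1-\varrho\ge\det(I-O_b^\top O_b)$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(a_i,b/2)$ variables, with $a_i=(H-i+1)/2$ for $i\le b$ (Anderson 2003, Section 8.4). The negative moment of order $t=nb+2R+2$ of the $i$th factor is

$$\frac{\Gamma(a_i-t)\,\Gamma(a_i+b/2)}{\Gamma(a_i)\,\Gamma(a_i-t+b/2)}.$$

This is bounded by a constant when $t\le a_i/2$, which holds for $H\ge Cn$. Cauchy–Schwarz now gives $\|p_\alpha-p_{\alpha'}\|_2^2\le C(n/H)^{R+1}$. The lemma follows because total variation is at most half this $L^2$ distance. ∎

**Proof of part ii).** Take $\mathcal D$ of size $p_0=\lfloor n^{k+\gamma}\rfloor-s$, and put $H=\lceil n^{1+\gamma/(2k)}\rceil$. Fix $R$ so that $Hp_0(n/H)^{(R+1)/2}\to0$. Fix a positive integer $a$ with $a/(a+R+1)>c$.

Choose a point of $(0,1)^R$ with distinct coordinates. The map to the first $R$ power sums has a nonzero Vandermonde Jacobian there. So, for some fixed integer $L$, any change of at most $a/L$ in each power sum can be realized within $(0,1)^R$.

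The initial vector $\lambda$ consists of $H$ unit weights and $H$ blocks. Each block contains $R$ *control* weights, set to the chosen point, and $aL$ *free* weights equal to $1/L$. Its length is $d=O(H)$, so

$$\binom{d+s+k-1}k=O(n^{k+\gamma/2})\le p_0$$

for large $n$. Thus $(\lambda,\mathcal D)$ is absorbing.

Now split every free weight into $p_0$ equal pieces, detaching one piece at a time into a new coordinate that previously had weight zero. Within a block, the free weights always sum to $a$, and their higher power sums stay in $[0,a/L]$. After each step we can therefore reset the controls so that the first $R$ power sums of the block are unchanged.

Each step alters at most $R+2$ weights. The $H$ unit weights are always present, and the remaining weights add an independent matrix to $K$. So Lemma 6 applies to each of the $O(Hp_0)$ steps. The final vector $\lambda'$ satisfies

$$\mathrm{TV}(\mathbf Q_{\lambda,\mathcal D},\mathbf Q_{\lambda',\mathcal D})\le\mathrm{TV}(K(\lambda),K(\lambda'))\to0.$$

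Given $V$, the law $\mathbf Q_{\lambda',\mathcal D}$ is a model $\mathbf P_\Sigma$ with covariance $V^\top\Lambda'V$ on $\mathcal D$. Two bounds hold with probability tending to one.

- The $HaLp_0$ small weights, each equal to $1/(Lp_0)$, give $V^\top\Lambda'V\succeq(1-o(1))HaI$. This is the standard bound on the least singular value of a tall Gaussian matrix.
- All weights are at most one and their sum is at most $H(a+R+1)$. Bernstein's inequality and a union bound make every diagonal entry at most $(1+o(1))H(a+R+1)$.

On this event, the correlation matrix has least eigenvalue at least $c$. Let $\mathbf P$ be $\mathbf Q_{\lambda',\mathcal D}$ conditioned on the event, and apply Lemma 5. ∎

**Proof of part iii).** Choose $d$ with $d/n^2\to\infty$ so slowly that $M=\binom{d+s+k-1}k$ satisfies $M^2=o(|A_k|)$. Take all weights equal to $1/d$. Let $\mathbf Q$ average $\mathbf Q_{\lambda,\mathcal D}$ over a uniform $M$-subset $\mathcal D$ of $A_k\setminus\mathcal S$.

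Since $\mathbf E\|K-I\|_F^2=n(n+1)/d\to0$, conditioning on $\|K-I\|_F\le1/2$ changes $\mathbf Q$ by $o(1)$ in total variation. Call the conditioned law $\mathbf Q'$.

For two such matrices $K$ and $K'$, the product $(K-I)(K'-I)$ has nuclear norm at most $1/4$. The determinant in (10) is then at least $3/4$. With $\mathcal D'$ an independent copy of $\mathcal D$,

$$1+\chi^2(\mathbf Q',\mathbf P_I)\le\mathbf E\,2^{|\mathcal D\cap\mathcal D'|}\le\Big(1+\frac M{|A_k|-s}\Big)^M\to1.$$

Apply Lemma 5 with $\mathbf P=\mathbf P_I$. ∎

### D. Proofs of Corollary 1 and Remark 3

**Proof of Corollary 1.** Take $s=1$. Theorem 2 applies to every sequence of admissible models, so its conclusion is uniform. For the negative statements, fix $\sigma>0$ with $\|f(\xi)+\varepsilon\|_4<B$.

Parts i) and ii) follow from Theorem 2 with $k=\deg f$, and from Theorem 3 i) with $G=F$.

For iii), a non-polynomial $f$ has nonzero Hermite coefficients of arbitrarily high degree. Apply Theorem 2 with a fixed such degree $k\ge2$ for which $p=o(n^k)$.

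For iv), Gaussian integration by parts gives

$$\theta_{jk}=e^{-t^2/2}\,t^k\cos(t_0+k\pi/2)/\sqrt{k!}.$$

Put $k_*=\log n/\log\log n$. If $k\sim ak_*$ with $a>0$ fixed, then $k!=n^{a+o(1)}$ and $C^k=n^{o(1)}$ for every constant $C>0$.

Below the threshold, choose $k\sim(1-\gamma/2)k_*$ with $\cos^2(t_0+k\pi/2)\ge1/2$. One of any two consecutive integers has this property. Then $p=o(n^k/k!)$ and $n\theta_{jk}^2=n^{\gamma/2+o(1)}$, so Theorem 2 applies.

Above the threshold, choose $k\sim(1+\gamma/2)k_*$, and let $G$ be the Hermite expansion of $f$ up to degree $k$. For large $n$, we have $p>(n+1)^k\ge\binom{n+k}k$. Also $\delta^2\le nC^k/k!\to0$. Hypercontractivity gives

$$\|F-G\|_4\le\sum_{r>k}3^{r/2}|\theta_{jr}|\to0,$$

so $\|G+\varepsilon\|_4<B$ eventually, and Theorem 3 i) applies. ∎

**Proof of Remark 3.** Repeat the proofs of Lemma 5 and Theorem 3 i) with $s=k=1$ and $d=n$. The forms $L_l$ span all linear forms, so $x_j=\sum_la_lL_l$ for some coefficients $a_l$. In the comparison model, use the response

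$$y=f\Big(\sum_{l\in\mathcal D}a_lx_l\Big)+\varepsilon.$$

It is conditionally independent of $x_j$ given the other covariates. As $\eta'\to0$, its regression function tends to $f(x_j)$ almost surely, by continuity. The Gaussian noise and dominated convergence turn this into convergence in total variation. The rest of the argument is unchanged and gives $\inf_\Sigma\mathbf P_\Sigma(\hat{\mathcal S}\ne\emptyset)\le2\tau$. ∎
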